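Claude

*Autonomous unpublished manuscript*

MULTI-ARMED BANDITS WITH OPTIMAL SAMPLING PROBABILITIES AT EVERY STEP

The bandit algorithm SAMWMIX of Abdulla and Bhatnagar selects a suboptimal arm $i$ at step $k$ with a probability $\phi_k^i$ whose expectation is $O(1/k)$. It needs a lower bound $d$ on the gaps, and its constant is at least $5/d^2$. We show that any logarithmic bound on cumulative regret can be turned into a bound at every step, with no loss in the constant. Given an algorithm that pulls arm $i$ an expected $(c^i+o(1))\log H$ times in $H$ steps, our algorithm VOTEMIX has $k\phi_k^i\to c^i$, almost surely and in mean. It uses the given algorithm as a black box, and it allows structured models, side observations, several optimal arms and rewards that are merely integrable. For rewards in $[0,1]$ we determine the best constant, both with and without $d$. With $d$, it is more than forty times smaller than that of SAMWMIX on every instance. Control of the $p$-th moment of $k\phi_k^i$ multiplies this constant by exactly $p$. A variant loses an arbitrarily small fraction of the constant, and its bound holds after polynomially many steps.

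**Key words**: Multi-armed bandits; multiplicative weights; instantaneous regret; asymptotic optimality.

## 1. INTRODUCTION

Abdulla and Bhatnagar [1] built the bandit algorithm SAMWMIX from Simulated Annealing with Multiplicative Weights (SAMW) [9]. With $K$ arms, it samples from

$$\phi^i_{k+1}=(1-\gamma_k)\frac{w_k^i}{\sum_j w^j_k}+\frac{\gamma_k}{K},\qquad \gamma_k=\min\Big(1,\frac{5K}{d^2k}\Big),\tag{1}$$

where the weights $w_k^i$ are updated multiplicatively from importance-weighted rewards. The rewards lie in $[0,1]$, the best arm is unique, and the input $d>0$ is smaller than every gap. Their main result [1, Theorem 2] is that $E\phi_k^i=O(1/k)$ for each suboptimal arm $i$.

This says more than logarithmic regret does, since it protects each individual step. It also has three limitations. The exploration term in (1) forces $\liminf_k k\phi_k^i\ge 5/d^2$, however poor the arm. Without $d$, the bound in [1, Theorem 4] has an extra power of $\log k$. Finally, uniform exploration cannot take advantage of relations between the arms. We remove all three limitations, and we obtain the limit of the random variable $k\phi_k^i$ itself.

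### 1.1 *Stochastic Bandits with General Observations*

Let $A$ be a set of $K\ge2$ arms. A pull of arm $i$ returns an observation with law $\nu_i$ on a standard Borel space, independently of the past. The reward is a known function of the observation, and it has a finite mean $\mu^i$. We call $\nu=(\nu_i)_{i\in A}$ an instance. This model includes linear bandits with finitely many arms. It also includes finite episodic Markov decision processes (MDPs), where an arm is a deterministic policy and an observation is a trajectory.

Put $\mu^*=\max_i\mu^i$ and $\Delta^i=\mu^*-\mu^i$. Let $A^*$ be the set of optimal arms. There is nothing to prove if $A^*=A$, so we assume otherwise and put $\Delta=\min_{i\notin A^*}\Delta^i$.

The arm played at step $k$ is $\hat a_k$. Its conditional distribution, given all earlier actions, observations and internal random choices, is $\phi_k$. Thus $E\phi_k^i=P(\hat a_k=i)$. The instantaneous regret is $r_k=\sum_i\Delta^i\phi_k^i$.

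A *base algorithm* is a family $\pi=(\pi^H)_{H\ge2}$, where $\pi^H$ is a possibly randomized rule for playing $H$ steps. Let $u^i(H)$ be its expected number of pulls of arm $i$, and put

$$c^i(H)=\frac{u^i(H)}{\log H},\qquad R(H)=\sum_i\Delta^iu^i(H),\qquad C=\sup_{H\ge2}\sum_{i\notin A^*}c^i(H).$$

We say that $\pi$ has *log regret at* $\nu$ if $C<\infty$, or equivalently if $R(H)=O(\log H)$. None of these quantities is known to our algorithms.

### 1.2 *Survey of Cumulative and Instantaneous Bounds*

The best constants for cumulative regret are well understood. The lower bounds are due to Lai and Robbins [19], Burnetas and Katehakis [8] and Graves and Lai [15]. They are attained for bounded rewards [12, 17], also by randomized rules of Boltzmann type [3]; see [5] for sub-Gaussian rewards. They are attained for linear bandits in [20], and for a broad family of decision problems, including episodic MDPs, in [10]. Ramdas [23] characterizes the reward classes in which one policy attains the bound of [8] on every instance.

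Such results do not control a given step. Inserting a pull of a fixed arm at each step $2^{2^j}$ leaves the leading constant unchanged, yet makes the probability of that arm equal to one infinitely often. Restart schemes such as the doubling tricks of [4] are likewise analysed for cumulative regret.

Less is known about individual steps. The $\epsilon_n$-greedy rule has an $O(1/k)$ bound when $d$ is given [2, Theorem 3]. Liu et al. [21] bound the instantaneous regret by $\tilde O(k^{-1/2})$, uniformly in time and with high probability. Zhan, Han and Zhang [25] obtain the order $1/k$ for Tsallis-INF without knowledge of the gaps. For two arms, Riou and Honda [24] show that the estimated gap of Tsallis-INF has a nondegenerate limit law, so that $k\phi_k^i$ does not settle to a constant. None of these instantaneous bounds has the optimal constant.

Theorem 6 of [1] also asserts the order $1/k$ without $d$. However, its forced exploration eventually gives every arm at least a constant multiple of $\log k$ pulls. The exponents in its update therefore stay bounded, and its probabilities do not tend to zero.

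Several of our tools are borrowed. Recommending an arm according to its frequency of play is studied in [7]. Repeating a learner and then comparing its outputs is classical confidence boosting [16]. The median of means was used for bandits in [6]. A cheap pilot, followed by a test and a rarely needed fallback, appears in [10, 20]. Ramdas [23] multiplies bets on independent blocks, extracts statistical evidence from an optimal policy, and handles ties by sampling a retained set of arms heavily. His results concern cumulative regret for unrelated arms. What we add is a way to spread the exploration of an arbitrary algorithm evenly over logarithmic time, at no first-order cost.

1.2.1 *Contributions and Outline*: The paper contains the following results.

1. A multiplicative weights rule on the outputs of short runs of the base algorithm. It produces a list that very rarely misses all the optimal arms and usually contains no other arm (§2).

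2. The main theorem: VOTEMIX makes $k\phi_k^i$ follow the constants $c^i(H)$ of any base algorithm with log regret, almost surely and in mean. The optimal cumulative constants cited above therefore hold step by step (§3).

3. The optimal constant under the hypotheses of [1, Theorem 2], and also without $d$, with a matching lower bound for every moment of order $p\ge1$ (§4).

4. A finite-time bound at every step beyond a polynomial threshold (§5).

## 2. SAMW ON VOTES

A *trial of length* $H$ is a fresh run of $\pi^H$. Its *vote* is the arm it played at an independent, uniformly chosen step. Arm $i$ receives the vote with probability $u^i(H)/H$, so

$$P(\text{the vote is not in }A^*)\le \frac{C\log H}{H}.\tag{2}$$

For $m\ge3$ define

$$v_m=\log m-\sqrt{\log m}>0,\qquad \beta_m=e^{v_m+2},\qquad Q_m=\sum_{s=3}^m s^4,\qquad L_m=\sum_{s=3}^m s^4v_s .$$

Stage $m$ consists of $m^4$ trials of length $m$, and all trials of all stages are independent. Let $V_m^i$ be the number of votes for $i$ in stage $m$. A stage may be lost, which we record by $\chi_m=0$; otherwise $\chi_m=1$. The variables $\chi_m$ may depend on the trials in any way. Starting from $w_2^i=1$, update

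$$w_m^i=w_{m-1}^i\,\beta_m^{\chi_mV_m^i}.\tag{3}$$

Order the arms by decreasing weight. The *short list* $S_m$ is the shortest initial segment $S$ of this order for which

$$\sum_{i\in S}\log w_m^i\ge L_m+Q_m .\tag{4}$$

If there is no such segment, put $S_m=A$. Here and below, ties are broken by a fixed order on $A$.

***Theorem* 1** — *If $\pi$ has log regret at $\nu$, then for all sufficiently large $m$,*

$$P(S_m\cap A^*=\emptyset)\le e^{-L_m-Q_m/2},\tag{5}$$

$$P(S_m\not\subseteq A^*)\le e^{-Q_m/(4K)}+\sum_{\sqrt m\le s\le m}P(\chi_s=0).\tag{6}$$

PROOF: Let $D=\sum_{i\notin A^*}\log w_m^i$. Replacing every $\chi_s$ by 1 can only increase $D$. Independence of the trials and (2) then give

$$Ee^{D}\le\prod_{s=3}^m\Big(1+\beta_s\frac{C\log s}{s}\Big)^{s^4}\le\exp\Big(e^2C\sum_{s=3}^m s^4e^{-\sqrt{\log s}}\log s\Big)=e^{o(Q_m)}.\tag{7}$$

The last step holds because $e^{-\sqrt{\log s}}\log s\to0$.

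If $S_m$ misses $A^*$, then $S_m\ne A$, so $S_m$ satisfies (4). All weights are at least 1, and hence $D\ge L_m+Q_m$. Markov's inequality and (7) give (5).

In the same way, $P(D>Q_m/(2K))\le e^{-Q_m/(4K)}$ for large $m$. Suppose that $D\le Q_m/(2K)$ and that $\chi_s=1$ for $\sqrt m\le s\le m$. Since $Q_m\sim m^5/5$, for large $m$ we have

$$\sum_{i\in A}\log w_m^i\ge L_m+2Q_m-\sum_{3\le s<\sqrt m}s^4(v_s+2)\ge L_m+\tfrac32Q_m .$$

The arms with $\log w_m^i>Q_m/(2K)$ are all optimal, and they form an initial segment. The other arms contribute at most $Q_m/2$ to the sum. This segment therefore satisfies (4), and so it contains $S_m$. This proves (6). □

We choose an arm from a short list by comparing rewards. A *playoff of size* $g$ on a set $S$ uses $g^2$ rewards from each arm of $S$. It splits each arm's rewards into $g$ groups of $g$, and scores the arm by a median of the group averages. The highest score wins.

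Let $\tau$ be the least positive integer with the following property: for every arm $i$ and every $n\ge\tau$, an average of $n$ rewards differs from $\mu^i$ by at least $\Delta/2$ with probability at most $1/4$. The weak law of large numbers shows that $\tau$ is finite. For rewards in $[0,1]$, Chebyshev's inequality gives $\tau\le\lceil4/\Delta^2\rceil$.

***Lemma* 1** — *If $g\ge\tau$ and the fixed set $S$ meets $A^*$, the winner is suboptimal with probability at most $|S|e^{-g/8}$.*

PROOF: If a score differs from its arm's mean by at least $\Delta/2$, so do at least half of that arm's group averages. By Hoeffding's inequality this has probability at most $e^{-g/8}$. If it happens for no arm of $S$, every optimal arm of $S$ outscores every suboptimal one. □

## 3. VOTEMIX

A trial cannot be played directly, because it may select a suboptimal arm with conditional probability one. VOTEMIX instead collects observations at a rate proportional to $1/k$, and later simulates the trials on the stored data. It estimates the rate that each arm needs from earlier simulations.

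Fix $p\ge1$. The choice $p=1$ gives the smallest regret, and larger values control higher moments. Put $T_3=1$, and let $T_{m+1}$ be the least integer such that

$$\sum_{k=T_m}^{T_{m+1}-1}\frac1k\ge\frac{m^4v_m}{p}.\tag{8}$$

Epoch $m$ consists of the steps $T_m\le k<T_{m+1}$. We write $m(k)$ for the epoch containing $k$.

At the start of epoch $m$, the algorithm holds estimates $\hat u_m^i\in[0,m]$, a short list $S_{m-1}$ and an incumbent arm $W_{m-1}$. Initially $\hat u_3^i=0$, $S_2=A$, and $W_2$ is arbitrary. Throughout the epoch it uses

$$\lambda_m^i=\frac{p(\hat u_m^i+3)}{v_m}+m^9\,\mathbf 1\{i\in S_{m-1}\},\qquad \gamma_k^i=\min\Big(\frac1K,\frac{\lambda_m^i}{k}\Big),$$

$$\phi_k^i=\Big(1-\sum_{j}\gamma_k^j\Big)\mathbf 1\{i=W_{m-1}\}+\gamma_k^i.\tag{9}$$

As in (1), there is an exploiting term and an exploring term. Here the exploring term depends on the arm and is learned.

At the end of the epoch the algorithm performs three tasks. Each uses only the observations of epoch $m$, and each reads them from the beginning. Within a task, a simulated pull of arm $i$ is answered by the next unread observation of that arm.

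1. *Voting.* Simulate $m^4$ successive trials of length $m$. Put $\chi_m=1$ if the observations suffice, and $\chi_m=0$ otherwise. Compute $S_m$ from (3) and (4).

2. *Estimation.* Simulate $m^3$ successive trials of length $m+1$. Let $\hat u^i_{m+1}$ be the average number of pulls of $i$ per trial. If the observations do not suffice, set all these estimates to zero.

3. *Playoff.* Let $W_m$ be the winner of a playoff of size $m^6$ on $S_{m-1}$. If the observations do not suffice, put $W_m=W_{m-1}$.

***Theorem* 2** — *Let $\pi$ be any base algorithm. At every instance where $\pi$ has log regret, and for every $i\notin A^*$, VOTEMIX satisfies*

$$\lim_{n\to\infty}E\Big[\sup_{k\ge n}\big|k\phi_k^i-p\,c^i(m(k))\big|^p\Big]=0.\tag{10}$$

*In particular, $E\sup_k(k\phi_k^i)^p<\infty$. If $c^i(H)\to c^i$, then $k\phi_k^i\to p\,c^i$ almost surely and in $L^p$.*

PROOF: All estimates are for sufficiently large $m$. Implied constants may depend on $\nu$, $\pi$ and $p$.

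The left side of (8) exceeds the right side by at most 1. Summing over the epochs gives

$$L_m/p-1\le\log T_{m+1}\le L_m/p+m.\tag{11}$$

Hence $\lambda_m^i\le2m^9\le T_m/K$, and so $\gamma_k^i=\lambda_m^i/k$ throughout epoch $m$.

For each epoch and each arm, take an independent infinite stream of observations, from which that epoch's pulls of that arm are answered in order. The *ideal* version of a task is the one run on these infinite streams, with the same internal randomization. It agrees with the actual task whenever the collected observations suffice.

Within a task, each newly read entry of arm $i$ has law $\nu_i$, given everything read before it. The ideal voting trials are therefore independent, both within and across epochs, and Theorem 1 applies. We will not need independence between the three tasks.

*Step 1: the supply of observations.* Call a pull exploratory if it comes from the last term of (9). Let $M_m^i$ count the exploratory pulls of $i$ in epoch $m$. Given the history at the start of the epoch, $M_m^i$ is a sum of independent Bernoulli variables. By (8), its mean is at least $\lambda_m^im^4v_m/p$.

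A sum $M$ of this kind with mean at least $a$ satisfies the Chernoff bound $P(M\le a-x)\le e^{-x^2/(2a)}$ for $x>0$. Taking $a=m^4(\hat u_m^i+3)$ and $x=m^4$ gives

$$P\big(M_m^i<m^4(\hat u_m^i+2)\big)\le e^{-m^4/(2m+6)}\le e^{-m}.\tag{12}$$

If $i\in S_{m-1}$, the conditional mean is at least $2m^{12}$. Therefore

$$P\big(i\in S_{m-1},\ M_m^i<m^{12}\big)\le e^{-m^{12}/4}.\tag{13}$$

*Step 2: the supply meets the demand.* Let $G_m$ be the event that the following hold for every arm $i$:

- $M_m^i\ge m^4(\hat u_m^i+2)$;
- the ideal voting task reads at most $m^4(u^i(m)+1)$ observations of $i$;
- the ideal estimate is within 1 of $u^i(m+1)$.

For a given arm, Hoeffding's inequality bounds the failure probabilities of the last two conditions by $e^{-2m^2}$ and $2e^{-2m^3/(m+1)^2}$. Together with (12), this gives $P(G_m^c)\le4Ke^{-m}$.

On $G_m$, each arm has at least $2m^4\ge m^3(m+1)$ observations, so the estimation task is completed. Shifting the index,

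$$|\hat u_m^i-u^i(m)|\le1\quad\text{for all }i,\text{ on }G_{m-1}.\tag{14}$$

On $G_{m-1}\cap G_m$ we thus have $M_m^i\ge m^4(u^i(m)+1)$ for all $i$, which implies $\chi_m=1$. So $P(\chi_m=0)=O(e^{-m})$, and (6) yields

$$P(S_m\not\subseteq A^*)=O(e^{-\sqrt m}).\tag{15}$$

*Step 3: the incumbent.* The arm $W_{m-1}$ can be suboptimal in only three ways. The list $S_{m-2}$ may miss $A^*$. The playoff in epoch $m-1$ may lack observations. Or the ideal playoff may err although $S_{m-2}$ meets $A^*$. The streams of epoch $m-1$ are independent of $S_{m-2}$. Hence (5), (13) and Lemma 1 give

$$P(W_{m-1}\notin A^*)\le e^{-L_{m-2}-Q_{m-2}/2}+Ke^{-(m-1)^{12}/4}+Ke^{-(m-1)^6/8}.$$

By (11), $T_{m+1}^p\le e^{L_m+pm}$. Moreover,

$$L_m-L_{m-2}=O(m^4\log m),\qquad Q_{m-2}\sim m^5/5,\qquad L_m=O(m^5\log m).$$

It follows that

$$T_{m+1}^p\,P(W_{m-1}\notin A^*)\le e^{-m}.\tag{16}$$

*Step 4: the sampling probabilities.* Fix $i\notin A^*$, and put $F_m=G_{m-1}\cap\{S_{m-1}\subseteq A^*\}$. On $F_m$, the term $m^9$ is absent from $\lambda_m^i$. Since $c^i(m)v_m=u^i(m)-c^i(m)\sqrt{\log m}$, (14) gives

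$$|\lambda_m^i-p\,c^i(m)|\le\delta_m:=\frac{p\,(4+C\sqrt{\log m})}{v_m}\quad\text{on }F_m .$$

Note that $\delta_m\to0$. Off $F_m$, the left side is at most $2m^9$. By (9), every $k$ in epoch $m$ therefore satisfies

$$|k\phi_k^i-p\,c^i(m)|\le\delta_m+\zeta_m,\qquad \zeta_m=2m^9\mathbf 1_{F_m^c}+T_{m+1}\mathbf 1\{W_{m-1}\notin A^*\}.$$

The bound on $P(G_m^c)$, together with (15) and (16), shows that $\sum_mE\zeta_m^p<\infty$. The $L^p$ norm of the supremum in (10) is at most

$$\sup_{m\ge m(n)}\delta_m+\Big(\sum_{m\ge m(n)}E\zeta_m^p\Big)^{1/p},$$

which tends to zero. This proves (10).

The supremum in (10) decreases with $n$, so it also tends to zero almost surely. The remaining assertions follow, since $c^i(H)\le C$ and $k\phi_k^i\le k$. □

***Corollary* 1** — *Let $p=1$, and let $\mathcal M$ be any class of instances. Suppose that $\limsup_H R(H)/\log H\le\mathcal C(\nu)<\infty$ for every $\nu\in\mathcal M$. Then, for every $\nu\in\mathcal M$,*

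$$\limsup_k\,k\,Er_k\le\mathcal C(\nu),\qquad \limsup_k\,k\,r_k\le\mathcal C(\nu)\quad\text{almost surely}.$$

*If $R(H)/\log H\to\mathcal C(\nu)$, then $kr_k\to\mathcal C(\nu)$ almost surely and in $L^1$.*

PROOF: Apply Theorem 2 to each term on the right of

$$\Big|kr_k-\frac{R(m(k))}{\log m(k)}\Big|\le\sum_{i\notin A^*}\Delta^i\,\big|k\phi_k^i-c^i(m(k))\big|.\qquad\square$$

Conversely, summing a bound $\limsup_k kEr_k\le\mathcal C(\nu)$ gives cumulative regret at most $(\mathcal C(\nu)+o(1))\log T$. So, in every class, *the constants attainable at each step are exactly those attainable for cumulative regret*.

In particular, one may take as base the asymptotically optimal algorithm of [20] for linear bandits, or that of [10] for episodic MDPs. Under the hypotheses of those papers, Corollary 1 gives the optimal constant at each step or episode.

## 4. VOTEMIX WITH A KNOWN GAP, AND BLIND VOTEMIX

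We return to the setting of [1], where the observation is a reward in $[0,1]$. For $d\ge0$, let $\mathcal M_d$ consist of the instances with $\Delta^i>d$ for all $i\notin A^*$. Several arms may be optimal. The case $d=0$ is the blind case, since it imposes no restriction.

Define

$$I(\nu_i,x)=\inf\{\mathrm{KL}(\nu_i,\rho):\ \rho\text{ is a law on }[0,1]\text{ with mean}>x\},$$

with $\inf\emptyset=\infty$ and $1/\infty=0$. We use the following formula of Honda and Takemura [17], also proved in [12]. If $X\sim\nu_i$ and $0<x<1$, then

$$I(\nu_i,x)=\max_{0\le\theta\le1/(1-x)}E\log\big(1+\theta(x-X)\big).$$

It implies that, for every $x>\mu^i$,

$$I(\nu_i,x)=\sup\big\{E\log(1+\theta(x-X)):\ \theta>0\text{ rational},\ \theta(1-x)<1\big\}.\tag{17}$$

For $x<1$, this holds because the expectation is concave in $\theta$ and vanishes at $\theta=0$. For $x\ge1$, both sides are infinite.

We also use the standard change-of-measure inequality [14]. Let $\nu'$ be $\nu$ with $\nu_i$ replaced by $\rho$, and let $N^i(T)$ count the pulls of $i$ in the first $T$ steps. If the event $F$ is determined by those steps and the internal randomization, then

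$$E_\nu N^i(T)\,\mathrm{KL}(\nu_i,\rho)\ge P_\nu(F)\log\frac1{P_{\nu'}(F)}-\log2.\tag{18}$$

Knowledge of $d$ moves the relevant alternatives from $\mu^*$ to $\mu^*+d$. This effect appears in [13] for two Gaussian arms with a known gap, and in the lower bound for lenient regret in [22]. The base algorithm below uses this shift within the staged design of [18, 23].

Enumerate the positive rationals as $\theta_1,\theta_2,\dots$. Put $h=\log H$, $n_0=\lceil\sqrt h\rceil$ and $n=\lceil h^2\rceil$. The rule $\pi_d^H$ has four phases, each using fresh rewards, and it halts after $H$ pulls.

1. Pull every arm $n_0$ times. Let $b$ be the arm with the largest average.

2. Pull $b$ another $n$ times, obtaining the average $\hat\mu$. Put $x=\hat\mu-h^{-1/2}+d$.

3. Pull each arm $i\ne b$ at most $n$ times, obtaining rewards $X_1,X_2,\dots$. Stop and discard $i$ as soon as, for some $j\le\lceil h\rceil$ with $\theta_j(1-x)<1$,
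$$\prod_{s\le t}\big(1+\theta_j(x-X_s)\big)\ge H\lceil h\rceil .\tag{19}$$

4. Pull every remaining arm, including $b$, another $n$ times. From then on, play the arm with the largest average in this phase.

***Theorem* 3** — *Let $d\ge0$ and $p\ge1$. For every $\nu\in\mathcal M_d$ and $i\notin A^*$, VOTEMIX with base $\pi_d$ satisfies*

$$k\phi_k^i\longrightarrow\frac{p}{I(\nu_i,\mu^*+d)}\le\frac{p}{2(\Delta^i+d)^2}\qquad\text{almost surely and in }L^p.$$

PROOF: The inequality follows from Pinsker's inequality. Put $x^*=\mu^*+d$. By Theorem 2, it suffices to show that $c^i(H)\to1/I(\nu_i,x^*)$ for every suboptimal $i$.

Let $E_1=\{b\in A^*\}$ and $E_2=\{|\hat\mu-\mu^b|\le h^{-1/2}\}$. Hoeffding's inequality gives

$$P(E_1^c)\le Ke^{-n_0\Delta^2/2},\qquad P(E_2^c)\le2H^{-2}.$$

Consider first the arm finally chosen. On $E_1$, the optimal arm $b$ reaches phase 4. On $E_1^c\cap E_2$ we have $x\le\mu^b+d<\mu^*$. In that case, given the first two phases, each product in (19) for a fixed optimal arm is a nonnegative supermartingale starting at 1. By Ville's maximal inequality and a union bound over $j$, that arm is discarded with probability at most $1/H$. The final choice is therefore suboptimal with probability at most

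$$2H^{-2}+H^{-1}+Ke^{-n\Delta^2/2}=O(1/H).$$

Playing it contributes $O(1)$ to $u^i(H)$.

Now fix $0<y<I(\nu_i,x^*)$. By (17) and continuity, there are a rational $\theta>0$ and a number $x'<x^*$ with

$$\theta(1-x')<1,\qquad E\log\big(1+\theta(x'-X)\big)>y .$$

For large $H$, this $\theta$ is among the first $\lceil h\rceil$ rationals, and $x\ge x'$ on $E_1\cap E_2$. On that event $\theta$ is admissible in (19).

Put $t=\lceil\log(H\lceil h\rceil)/y\rceil$, which is at most $n$ for large $H$. On $E_1\cap E_2$, the logarithm of the product for $\theta$ at time $t$ is at least $\sum_{s\le t}\log(1+\theta(x'-X_s))$. These summands are independent, identically distributed and bounded, with mean greater than $y$. Their sum is at least $ty$ except with probability $e^{-at}$, where $a>0$ does not depend on $H$. Outside these exceptional events, arm $i$ is discarded within $t$ pulls. Hence

$$u^i(H)\le n_0+t+3n\big(P(E_1^c)+P(E_2^c)+e^{-at}\big)+O(1)=(1+o(1))\,h/y .$$

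Letting $y$ increase gives $\limsup_Hc^i(H)\le1/I(\nu_i,x^*)$. In particular, $\pi_d$ has log regret throughout $\mathcal M_d$.

For the reverse inequality we may assume $I(\nu_i,x^*)<\infty$. Take $\rho$ with mean greater than $x^*$ and with $\mathrm{KL}(\nu_i,\rho)<\infty$. Then $\nu'\in\mathcal M_d$, and $i$ is its only optimal arm. Let $F$ be the event that a trial of length $H$ does not vote for $i$. By (2), $P_\nu(F)\to1$ and $P_{\nu'}(F)=O(\log H/H)$. So (18) gives $\liminf_Hc^i(H)\ge1/\mathrm{KL}(\nu_i,\rho)$. Optimizing over $\rho$ completes the proof. □

The next theorem shows that this constant cannot be lowered. The factor $p$ parallels the trade-off between expected regret and regret tails studied by Fan and Glynn [11].

***Theorem* 4** — *Suppose that an algorithm satisfies $\sup_kE(k\phi_k^j)^p<\infty$ for every instance in $\mathcal M_d$ and every suboptimal arm $j$. Then, for every $\nu\in\mathcal M_d$ and $i\notin A^*$,*

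$$\limsup_{k\to\infty}\,k\,E\phi_k^i\ge\frac{p}{I(\nu_i,\mu^*+d)}.$$

*The same holds if $\mathcal M_d$ is restricted to instances with a unique optimal arm.*

PROOF: We may assume that the denominator is finite. Take $\rho$ and $\nu'$ as at the end of the previous proof, and recall that $i$ is the unique optimal arm of $\nu'$. Let $F=\{\phi_{T+1}^i\le1/2\}$.

Markov's inequality gives $P_\nu(F)\to1$. On $F$, some $j\ne i$ has $\phi_{T+1}^j\ge1/(2K)$. All such arms are suboptimal under $\nu'$, so $P_{\nu'}(F)=O(T^{-p})$. By (18),

$$\liminf_{T\to\infty}\frac{1}{\log T}\sum_{k\le T}E_\nu\phi_k^i\ge\frac{p}{\mathrm{KL}(\nu_i,\rho)}.$$

The left side is at most $\limsup_kkE_\nu\phi_k^i$. Optimizing over $\rho$ gives the result. □

For $p=1$, the hypothesis of Theorem 4 is exactly the conclusion of [1, Theorem 2]. Theorem 3 therefore gives the best possible constant in that theorem. For $d>0$ it is less than $1/(8d^2)$, whereas the constant of SAMWMIX is at least $5/d^2$. It is zero when $\mu^*+d\ge1$.

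As an illustration, take Bernoulli arms with means $0.6$ and $0.4$, and $d=0.1$. The constant of SAMWMIX is at least $500$. The limit in Theorem 3 is about $5.21$, and it is about $12.33$ when $d$ is not supplied.

## 5. A FINITE-TIME VARIANT

The convergence in Theorem 2 is slow: the term $\delta_{m(k)}$ has order $(\log\log k)^{-1/2}$. If only $E\phi_k^i$ is to be controlled, much longer trials can be used. We then play each trial directly, starting it at a random step.

Fix $0<\epsilon\le1/10$. Let $J$ be the least integer with $(1+\epsilon)^{-J}\le\epsilon$. In this section the epochs $T_m\le k<T_{m+1}$ and the other parameters are given by

$$\ell_m=(1+\epsilon)^m,\qquad T_m=\lceil e^{\ell_m}\rceil,\qquad H_m=\lceil e^{\epsilon(1+4\epsilon)\ell_m}\rceil,$$

$$g_m=\lceil e^{\epsilon^2\ell_m/4}\rceil,\qquad B_m=H_m+Jg_m^2 .$$

Choose $m_0$, depending only on $\epsilon$, so that $T_{m+1}-B_m\ge T_m$ for all $m\ge m_0$. Before epoch $m_0$, play an arbitrary arm $W_{m_0-1}$. In epoch $m\ge m_0$, proceed as follows.

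1. Independently draw a starting step $\sigma_m\in\{T_m,\dots,T_{m+1}-B_m\}$, with $P(\sigma_m=t)=1/(Z_mt)$. Here $Z_m$ is the normalizing constant.

2. Starting at step $\sigma_m$, play a trial of length $H_m$, and call its vote $U_m$. Put $S_m=\{U_s:\max(m_0,m-J+1)\le s\le m\}$.

3. Immediately afterwards, play a playoff of size $g_m$ on $S_m$, using fresh pulls. Call its winner $W_m$.

4. At all other steps of the epoch, play $W_{m-1}$.

The trial and the playoff form a *block* of at most $B_m$ consecutive steps, which fits inside the epoch.

***Theorem* 5** — *There is a constant $\kappa$, depending only on $\epsilon$, with the following property. Let $\pi$ have log regret at $\nu$, and let $k\ge(2+C+\tau)^\kappa$ lie in epoch $m$. Then $k^\epsilon\le H_m\le k$, and for every $i\notin A^*$,*

$$E\phi_k^i\le(1+5\epsilon)\,\frac{c^i(H_m)}{k}+\frac{1}{k^{1+\epsilon^2/3}}.$$

PROOF: Write $\ell=\ell_m$, so that $e^\ell\le k<e^{(1+\epsilon)\ell}$. The bounds on $H_m$ follow at once.

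Answer the pulls within blocks from their own independent streams. The contents of the blocks are then independent of the starting steps, and the votes are independent of one another. Consequently, when $k>B_m$,

$$\begin{aligned}P(k\text{ is in the block},\ \hat a_k=i)&=\sum_{j=1}^{B_m}P(\sigma_m=k-j+1)\,P(\text{the block's }j\text{-th pull is }i)\\&\le\frac{u^i(H_m)+g_m^2P(i\in S_m)}{Z_m(k-B_m)}.\end{aligned}$$

As $m\to\infty$, we have $Z_m\sim\epsilon\ell$, $\log H_m\sim\epsilon(1+4\epsilon)\ell$ and $B_m/T_m\to0$. Hence there is an $m_1\ge m_0+J$, depending only on $\epsilon$, such that for $m\ge m_1$,

$$kE\phi_k^i\le(1+5\epsilon)c^i(H_m)+g_m^2P(i\in S_m)+kP(W_{m-1}\notin A^*).\tag{20}$$

For $s\le m$ we have $\log H_s\le\ell$, so (2) gives $P(U_s\notin A^*)\le C\ell/H_s$. For $s\ge m-J+1$, the minimality of $J$ gives $\ell_s>\epsilon\ell$, and thus $H_s\ge e^{\epsilon^2\ell}$. Therefore

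$$g_m^2P(i\in S_m)\le4JC\ell\,e^{-\epsilon^2\ell/2}.\tag{21}$$

Next, since $\epsilon\ell_s=\ell_{s+1}-\ell_s$,

$$\sum_{s=m-J}^{m-1}\log H_s\ge(1+4\epsilon)(\ell-\ell_{m-J})\ge(1+4\epsilon)(1-\epsilon)\ell\ge(1+2\epsilon)\ell .$$

The list $S_{m-1}$ misses $A^*$ only if all of its $J$ independent votes are suboptimal. This has probability at most $(C\ell)^Je^{-(1+2\epsilon)\ell}$. If $g_{m-1}\ge\tau$, Lemma 1 now gives

$$kP(W_{m-1}\notin A^*)\le(C\ell)^Je^{-\epsilon\ell}+Je^{(1+\epsilon)\ell-g_{m-1}/8}.\tag{22}$$

The assumption on $k$ implies $\ell\ge\kappa/2$ and $\max(C,\tau)\le e^{2\ell/\kappa}$. Also $g_{m-1}\ge e^{\epsilon^2\ell/5}$. We can therefore choose $\kappa$, in terms of $\epsilon$ alone, so that $m\ge m_1$, $g_{m-1}\ge\tau$, and each of the three terms on the right of (21) and (22) is at most $\frac13e^{-0.4\epsilon^2\ell}$. Finally, $e^{-0.4\epsilon^2\ell}\le k^{-\epsilon^2/3}$, because $\log k<1.1\,\ell$. Substituting in (20) proves the theorem. □

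The threshold depends on the instance and on the number of arms only through $C$ and $\tau$. For example, with rewards in $[0,1]$, UCB1 satisfies $u^i(H)\le8\log H/(\Delta^i)^2+1+\pi^2/3$ [2, Theorem 1]. With this base, $C\le15K/\Delta^2$, and the threshold is polynomial in $K$ and $1/\Delta$.

## 6. CONCLUSIONS AND FUTURE DIRECTIONS

The $O(1/k)$ guarantee of SAMWMIX is available in every class of instances from §1.1 that admits logarithmic regret. It costs nothing in the leading constant, and it holds along almost every sample path. For rewards in $[0,1]$, the best constant is $1/I(\nu_i,\mu^*+d)$, with $d=0$ in the blind case. A bounded $p$-th moment of $k\phi_k^i$ multiplies it by exactly $p$.

These results are theoretical, and the schedules were chosen to keep the proofs short. The convergence in Theorem 2 is slow, and the exponent $\kappa$ in Theorem 5 grows as $\epsilon$ decreases. We have not shown that the exact constant, pathwise control and a polynomial threshold can be obtained together. Nor do the constructions claim to preserve the worst-case regret of the base algorithm.

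## REFERENCES

1. M. S. Abdulla and S. Bhatnagar, Multi-armed bandits based on a variant of simulated annealing, *Indian J. Pure Appl. Math.*, **47** (2016), 195-212.
2. P. Auer, N. Cesa-Bianchi and P. Fischer, Finite-time analysis of the multiarmed bandit problem, *Machine Learning*, **47** (2002), 235-256.
3. D. Baudry, K. Suzuki and J. Honda, A general recipe for the analysis of randomized multi-armed bandit algorithms, arXiv:2303.06058.
4. L. Besson and E. Kaufmann, What doubling tricks can and can't do for multi-armed bandits, arXiv:1803.06971.
5. J. Bian and K.-S. Jun, Maillard sampling: Boltzmann exploration done optimally, arXiv:2111.03290.
6. S. Bubeck, N. Cesa-Bianchi and G. Lugosi, Bandits with heavy tail, *IEEE Transactions on Information Theory*, **59** (2013), 7711-7717.
7. S. Bubeck, R. Munos and G. Stoltz, Pure exploration in finitely-armed and continuous-armed bandits, *Theoretical Computer Science*, **412** (2011), 1832-1852.
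8. A. N. Burnetas and M. N. Katehakis, Optimal adaptive policies for sequential allocation problems, *Advances in Applied Mathematics*, **17** (1996), 122-142.
9. H. S. Chang, M. C. Fu and S. I. Marcus, An asymptotically efficient algorithm for finite horizon stochastic dynamic programming problems, *IEEE Transactions on Automatic Control*, **52** (2007), 89-94.
10. K. Dong and T. Ma, Asymptotic instance-optimal algorithms for interactive decision making, arXiv:2206.02326.
11. L. Fan and P. W. Glynn, The fragility of optimized bandit algorithms, arXiv:2109.13595.
12. A. Garivier, H. Hadiji, P. Ménard and G. Stoltz, KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints, arXiv:1805.05071.
13. A. Garivier, E. Kaufmann and T. Lattimore, On explore-then-commit strategies, arXiv:1605.08988.
14. A. Garivier, P. Ménard and G. Stoltz, Explore first, exploit next: the true shape of regret in bandit problems, *Mathematics of Operations Research*, **44** (2019), 377-399.
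15. T. L. Graves and T. L. Lai, Asymptotically efficient adaptive choice of control laws in controlled Markov chains, *SIAM Journal on Control and Optimization*, **35** (1997), 715-743.
16. D. Haussler, M. Kearns, N. Littlestone and M. K. Warmuth, Equivalence of models for polynomial learnability, *Information and Computation*, **95** (1991), 129-161.
17. J. Honda and A. Takemura, An asymptotically optimal bandit algorithm for bounded support models, in: *Proc. Conference on Learning Theory (COLT)* (2010).
18. T. Jin, P. Xu, X. Xiao and Q. Gu, Double explore-then-commit: asymptotic optimality and beyond, in: *Proc. Conference on Learning Theory (COLT)* (2021).
19. T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, *Advances in Applied Mathematics*, **6** (1985), 4-22.
20. T. Lattimore and C. Szepesvári, The end of optimism? An asymptotic analysis of finite-armed linear bandits, arXiv:1610.04491.
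21. J. Liu, Y. Li, R. Wang and L. F. Yang, Uniform last-iterate guarantee for bandits and reinforcement learning, arXiv:2402.12711.
22. N. Merlis and S. Mannor, Lenient regret for multi-armed bandits, arXiv:2008.03959.
23. A. Ramdas, Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values, arXiv:2612.15875.
24. C. Riou and J. Honda, The dynamics of Tsallis-INF in stochastic bandits: characterizing logarithmic regret via a Markov process limit, arXiv:2612.42828.
25. J. Zhan, Y. Han and Z. Zhang, Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits, preprint (2025).
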